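# Optimal bounds on the output size of approximation schemes for the parametric knapsack problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Parametric optimization problems, Hardness of approximation, Bicriteria optimization problems

**Abstract.** We study how few solutions an approximation scheme for the parametric 0–1 knapsack problem can return. For $0<\epsilon\le 1/2$, let $k^*$ be the smallest number of solutions that together give a $(1-\epsilon)$-approximation for all parameter values. We present a parametric FPTAS that returns at most $2k^*+1$ solutions for profits of arbitrary sign, and we show that not even one solution can be saved in this bound unless P = NP. For every fixed rational $\epsilon\in(0,1/2]$ and every fixed $k\ge2$, it is NP-hard to distinguish $k^*=k$ from $k^*\ge 2k+1$. On the positive real line, this holds for every $k\ge1$, and it holds with nonnegative slopes and intercepts if $\epsilon\le 1/(36k^2)$.

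For every linear parametric maximization problem with nonnegative optimal values that has a parametric FPTAS, we obtain the bound $2k^*+\lceil k^*/r\rceil$ for each fixed $r$. For maximization, this improves a factor of 6 due to Diakonikolas and Yannakakis to the optimal factor of 3.

## 1. Introduction

An instance of the (linear) parametric 0–1 knapsack problem consists of a capacity $B\in\mathbb N$ and $n$ items. Item $i$ has a positive integer weight $w_i\le B$ and a profit $p_i(\lambda)=a_i+\lambda b_i$, where $a_i,b_i\in\mathbb Z$ may have either sign. The parameter $\lambda$ ranges over a nondegenerate interval $\Lambda$ with rational or infinite endpoints, usually $\mathbb R$ or $\mathbb R_{>0}$. A *solution* is a set $x$ of items of total weight at most $B$. Its profit and the *optimal value function* are

$$p_x(\lambda)=\sum_{i\in x}p_i(\lambda),\qquad f(\lambda)=\max_x p_x(\lambda).$$

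The function $f$ is nonnegative, convex, and piecewise linear.

A set $S$ of solutions is a *$(1-\epsilon)$-approximation set* if $\max_{x\in S}p_x\ge(1-\epsilon)f$ on $\Lambda$. The upper envelope of its profit functions divides $\Lambda$ into at most $|S|$ intervals with one approximate solution each. A *parametric FPTAS* computes such a set in time polynomial in the input size and $1/\epsilon$.

We denote the minimum cardinality of a $(1-\epsilon)$-approximation set for the given instance by $k^*$. An approximation scheme may return far more than $k^*$ solutions. We ask how close to $k^*$ one can get in polynomial time without weakening the guarantee $1-\epsilon$.

### 1.1. Previous work

Carstensen [1] showed that $f$ can have superpolynomially many breakpoints. Giudici, Halffmann, Ruzika, and Thielen [2] gave the first parametric PTAS. They also derived a parametric FPTAS from approximate Pareto curves of the bicriteria problem when $a_i,b_i\ge0$ and $\Lambda=\mathbb R_{>0}$. Holzhauser and Krumke [3] obtained a parametric FPTAS for arbitrary signs that returns $\mathcal O(n^2/\epsilon)$ solutions. These results do not compare the output size with $k^*$.

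For nonnegative slopes and intercepts, approximation sets on $\mathbb R_{>0}$ are the approximate *convex Pareto sets* of the bicriteria problem. Diakonikolas and Yannakakis [4] approximate their minimum cardinality for discrete bicriteria problems. They achieve a factor of 2 if weighted sums of the objectives can be optimized exactly, and a factor of 6 if only an approximation scheme is available. The second case is the relevant one for the knapsack problem. We are not aware of an earlier improvement of the factor 6, or of a constant factor for knapsack profits of arbitrary sign.

General parametric approximation algorithms are given in [5–7]. The factor 2 with an exact oracle also appears in [5], and oracle lower bounds for several parameters appear in [6]. A survey is given in [8].

For the different notion of approximate Pareto curves, Vassilvitskii and Yannakakis [9] proved that 3 is the best cardinality factor for generic bicriteria algorithms. We use two ideas from [4,9]. One is to bound the number of extra solutions needed for a slightly better guarantee. The other is to hide a hard decision in a very small change of the objective values.

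### 1.2. Our contribution

We show that $2k^*+1$ is exactly the best output size that can be guaranteed in polynomial time for $0<\epsilon\le1/2$, unless P = NP. Section 2 proves the lower bound separately for each $k^*\ge2$ on $\mathbb R$ and each $k^*\ge1$ on $\mathbb R_{>0}$. For $\epsilon$ sufficiently small in terms of $k^*$, it also covers the nonnegative setting of [2]. Sections 3 and 4 give the matching parametric FPTAS. It relies on a local version of the connection to the bicriteria problem that remains valid for arbitrary signs.

Section 5 treats general maximization problems with nonnegative optimal values. A $(1-\delta)$-approximation set with $\delta=(\epsilon/400)^r/4$ can always be pruned to a $(1-\epsilon)$-approximation set of size at most $2k^*+\lceil k^*/r\rceil$. For $\epsilon\le1/100$, an example shows that an accuracy exponentially small in $r$ is necessary. Thus, the bound $2k^*+1$ cannot be reached by using an FPTAS with polynomial accuracy as a black box.

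Throughout, we write $\beta=1-\epsilon$ and $\alpha=1/\beta$. We identify solutions with their profit functions when convenient.

## 2. Obtaining the lower bound

We reduce from the NP-complete problem SUBSET SUM [10]: given positive integers $c_1,\dots,c_N$ and $T$, decide whether some subset of the $c_l$ sums to $T$. Our profits have rational coefficients, which can be made integral by a common scaling. Fix a rational $\epsilon\in(0,1/2]$, so that $1<\alpha\le2$, and an integer $m\ge1$. The reduction has three steps.

**I. The lines.** Let $v_0(\lambda)=1-\lambda$, $\lambda_0=0$, and $\nu_0=-15$. For $i=1,\dots,m$, let

$$v_i(\lambda)=32^{i-1}+32^{2i}(\lambda-\lambda_{i-1}),$$

and define $\nu_i<\lambda_i$ by $v_i(\nu_i)=32^i/2$ and $v_i(\lambda_i)=32^i$. The function $\varphi=\max_i v_i$ has the breakpoints $\lambda_0,\dots,\lambda_{m-1}$ and satisfies $\varphi(\lambda)\ge1+|\lambda|$. We add the lines

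$$z_{-1}=\alpha(v_0-16),\qquad z_0\equiv\alpha,\qquad z_m=\alpha(v_m-32^m/2),$$

$$z_j(\lambda)=\alpha\, 32^j+32^{2j+1}(\lambda-\lambda_j)\quad(1\le j<m).$$

For $0\le j<m$, the line $z_j/\alpha$ supports $\varphi$ at $\lambda_j$. Hence, all of these lines are bounded above by $\alpha\varphi$. Arrange them in the order $z_{-1},v_0,z_0,\dots,v_m,z_m$. We claim that, for $0\le i\le m$,

$$\begin{aligned}&\text{every line before }v_i\text{ is at most }\varphi/4\text{ on }[\nu_i,\infty),\\&\text{every line after }v_i\text{ is at most }\varphi/4\text{ on }(-\infty,\nu_i].\end{aligned}\tag{1}$$

Let $i\ge1$. An earlier line has value at most $2\cdot32^{i-1}$ at $\lambda_{i-1}$, and its slope is at most $1/32$ times that of $v_i$. On $[\nu_i,\infty)$, it is therefore at most $v_i/8+v_i/32$.

A later line is increasing, so it suffices to show that it is nonpositive at $\nu_i$. This is clear for $z_m$. Any other later line has value at most $2\cdot32^i$ at $\lambda_i$ and at least 32 times the slope of $v_i$. Its value at $\nu_i$ is thus at most $2\cdot32^i-16\cdot32^i<0$.

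For $i=0$, we have $z_{-1}\le0$ on $[\nu_0,\infty)$. The later lines are nondecreasing and at most 2 at $\lambda=0$, while $\varphi\ge16$ on $(-\infty,\nu_0]$. This proves (1).

**II. The items.** Let $B=2T+1$ and $\eta=1/(100T)$. Put $u_{-1}=1-\lambda$ and $u_j=1+\lambda$ for $j\ge0$. We create

- for each $v_i$, a *large* item with weight $B$ and profit $v_i$;
- for each $z_j$, a *large* item with weight $T+1$ and profit $z_j-\eta(T-1)u_j$;
- for each $c_l$, two *small* items with weight $c_l$ and profits $\eta c_l(1+\lambda)$ and $\eta c_l(1-\lambda)$.

We name the large items after their lines. A solution contains at most one of them. Item $v_i$ fills the knapsack, and item $z_j$ leaves capacity $T$. A solution containing $z_j$ has profit at most

$$z_j+2\eta T(1+|\lambda|)\le z_j+\varphi/50.$$

A solution without a large item has profit at most $3\varphi/100$.

Since $\beta f\ge\varphi/2$, it follows from (1) that $\{v_i\}$ is the only $\beta$-approximate solution at $\nu_i$. This holds for every SUBSET SUM instance.

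**III. The two cases.** Suppose that no subset sums to $T$. Then a solution containing $z_j$ has profit at most

$$z_j+\eta(T-1)(1+|\lambda|-u_j).$$

On the half-line where $u_j=1+|\lambda|$, this equals $z_j\le\alpha\varphi$. On the other half-line, $z_j(\lambda)\le z_j(0)\le\alpha$, so the profit is at most $\alpha+|\lambda|\le\alpha\varphi$. Thus, $f\le\alpha\varphi$, and the solutions $\{v_i\}$ form a $\beta$-approximation set. Together with Step II, this gives $k^*=m+1$ on $\mathbb R$. On $\mathbb R_{>0}$, item $v_0$ is not needed and $k^*=m$.

Now suppose that some subset sums to $T$. Then each $z_j+\eta u_j$ is the profit of a solution. This profit exceeds $\alpha\varphi$ in a neighborhood of $\lambda_j$ if $0\le j<m$, for all sufficiently large $\lambda$ if $j=m$, and for all sufficiently negative $\lambda$ if $j=-1$.

Set $\nu_{-1}=-\infty$ and $\nu_{m+1}=\infty$. We have shown that each interval $(\nu_j,\nu_{j+1})$ contains a point with $\beta f>\varphi$, and this point can be chosen positive if $j\ge0$. By (1) and Step II, every solution not containing $z_j$ has profit at most $\varphi$ there. An approximation set therefore needs a separate solution for each $z_j$, in addition to those for the $v_i$. Hence, $k^*\ge2m+3$ on $\mathbb R$. On $\mathbb R_{>0}$, where $z_{-1}$ and $v_0$ are not counted, $k^*\ge2m+1$.

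Choosing $m=k-1$ or $m=k$ yields:

**Theorem 1.** *Fix a rational $\epsilon\in(0,1/2]$. For the parametric 0–1 knapsack problem, it is NP-hard to distinguish $k^*=k$ from $k^*\ge2k+1$. This holds for every fixed $k\ge2$ on $\Lambda=\mathbb R$ and every fixed $k\ge1$ on $\Lambda=\mathbb R_{>0}$.*

In particular, unless P = NP, no polynomial-time $(1-\epsilon)$-approximation algorithm returns at most $2k$ solutions on all instances with $k^*=k$. The case $k^*=1$ on $\mathbb R$ is degenerate, since it forces $f$ to be constant.

For small $\epsilon$, negative coefficients can be avoided.

**Theorem 2.** *Fix $k\ge1$ and a rational $\epsilon\in(0,1/(36k^2)]$. Distinguishing $k^*=k$ from $k^*\ge2k+1$ on $\mathbb R_{>0}$ is NP-hard even if $a_i,b_i\ge0$ for all items.*

**Proof.** Divide all profits by $1+\lambda$ and put $\theta=\lambda/(1+\lambda)$. Profits with nonnegative coefficients then correspond to affine functions of $\theta$ that are nonnegative on $[0,1]$.

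Let $d=1/(2k)$, so that $\epsilon\le d^2/9$. Consider the affine functions $e_s(\theta)=2+\theta^2-(\theta-s)^2$, and set

$$v_i=e_{(2i-1)d}\quad(1\le i\le k),\qquad z_j=\alpha(e_{2jd}-d^2)\quad(0\le j\le k).$$

On $[0,1]$, the function $\varphi=\max_i v_i$ satisfies $2+\theta^2-d^2\le\varphi\le3$. Hence, $z_j\le\alpha\varphi$, with equality at $2jd$. At every other multiple of $d$ in $[0,1]$,

$$z_j\le\alpha(\varphi-2d^2)\le\varphi-2d^2+6\epsilon\le\varphi-\tfrac43d^2.\tag{2}$$

Use the capacity and weights of Step II, with one small item for each $c_l$. With $\eta=d^2/(4T)$, assign the nonnegative profits $v_i$, $z_j-\eta(T-1)$, and $\eta c_l$. Solutions containing $z_j$ have profit at most $z_j+\eta$. Solutions without a large item have profit at most $3/16$.

At $\theta=(2i-1)d$, every solution other than $\{v_i\}$ has profit at most $\varphi-d^2<\beta\varphi$. Thus, all $k$ solutions $\{v_i\}$ are needed. If no subset sums to $T$, then $f\le\alpha\varphi$, so they also suffice.

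Otherwise, $f\ge z_j+\eta>\alpha\varphi$ at $\theta=2jd$. By (2), only solutions containing $z_j$ are $\beta$-approximate there. By continuity, the same holds at nearby points of $(0,1)$. This requires $k+1$ further solutions. □

## 3. A local relation to the bicriteria problem

For the matching algorithm, we need to approximate every reasonably good solution, including those that are never optimal. For nonnegative data and $\lambda>0$, an approximate Pareto curve does this, as in [2, Section 3]. For arbitrary signs, we solve polynomially many bicriteria problems, whose two objectives are the rounded profits in two parts of the parameter range. Rounding relative to a $1/2$-approximation follows [3], and dynamic programming over two rounded objectives is standard (cf. [11]).

**Proposition 3.** *Given an instance of the parametric 0–1 knapsack problem and $\delta\in(0,1)$, one can compute, in time polynomial in the input size and $1/\delta$, a set $G$ of solutions with the following property. For every solution $x$, there is an $x'\in G$ such that*

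$$p_{x'}\ge(1-\delta)p_x\quad\text{throughout }I_x=\{\lambda\in\mathbb R:p_x(\lambda)\ge f(\lambda)/2\}.$$

*In particular, $G$ is a $(1-\delta)$-approximation set.*

**Proof.** By [2, Theorem 2], a $1/2$-approximation set $G_0$ on $\mathbb R$ can be computed in polynomial time. Its upper envelope $g_0$ satisfies $f/2\le g_0\le f$. Let $M=\lceil2n/\delta\rceil$ and consider the affine functions

$$t-t'\quad\text{and}\quad p_i-qt/M\qquad(t,t'\in G_0,\ 1\le i\le n,\ q\in\mathbb Z,\ |q|\le2M).$$

The zeros of the nonconstant ones divide $\mathbb R$ into polynomially many *cells*, each a point or an open interval. On a cell $C$, all these functions have constant sign, and $g_0$ agrees with one member of $G_0$.

Call item $i$ *forbidden* on $C$ if $p_i<-2g_0$ there. Every other item satisfies $-2g_0\le p_i\le f\le2g_0$ on $C$. It therefore has an integer rounded profit $q_i^C\in[-2M,2M]$ with

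$$q_i^Cg_0/M\le p_i\le(q_i^C+1)g_0/M\quad\text{on }C.\tag{3}$$

For every pair of cells $C,C'$ and all integers $Q,Q'\in[-2nM,2nM]$, compute a minimum-weight set of items whose rounded profits sum to $Q$ on $C$ and to $Q'$ on $C'$. Only items that are forbidden on neither cell may be used. This takes polynomial time by dynamic programming. Let $G$ consist of the feasible sets obtained.

Now let $x$ be a solution with $I_x\neq\emptyset$. Since $f$ is convex, $I_x$ is an interval. Let $C$ and $C'$ be the first and last cells that meet it. If an item $i\in x$ were forbidden on one of them, then $p_x\le f+p_i<0$ on that cell, which is impossible.

Hence, $G$ contains a solution $x'$ with the same two rounded profits as $x$. By (3),

$$p_{x'}\ge p_x-ng_0/M\ge p_x-\delta f/2\ge(1-\delta)p_x$$

on $I_x\cap(C\cup C')$. The function $p_{x'}-(1-\delta)p_x$ is affine, so it is also nonnegative on the convex hull of this set, which is $I_x$. □

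## 4. Obtaining a matching parametric FPTAS

Since $f$ is known only approximately, we can certify an approximation set only if its guarantee is slightly better than required. We show that $2k+1$ solutions always do noticeably better than the guarantee attained by $k$ solutions.

In Lemma 4 and Proposition 5, $\epsilon\in(0,1)$ is arbitrary, $G$ is any finite set of affine functions, $g=\max G$, and

$$\kappa=\epsilon\beta^3/45.$$

A function $t$ has *margin $\mu$* at $\lambda$ if $t(\lambda)\ge(1+\mu)\beta g(\lambda)$. A set has margin $\mu$ wherever one of its members does.

We use a change of variables. Let $J$ be a compact interval with distinct endpoints $\lambda',\lambda''$, in either order, and let $\ell$ be affine and positive on $J$. Then

$$\theta(\lambda)=\frac{\lambda-\lambda'}{\lambda''-\lambda'}\cdot\frac{\ell(\lambda'')}{\ell(\lambda)}$$

maps $J$ bijectively onto $[0,1]$, and every affine function $t$ satisfies

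$$\frac{t(\lambda)}{\ell(\lambda)}=(1-\theta)\frac{t(\lambda')}{\ell(\lambda')}+\theta\,\frac{t(\lambda'')}{\ell(\lambda'')}.\tag{4}$$

Thus, the *normalized* function $t/\ell$ is affine in $\theta$.

The next lemma shows that three functions give a positive margin on an interval served by one line. Two suffice if a suitable function is inherited from a neighboring interval.

**Lemma 4.** *Suppose that $0<\beta g\le\ell\le g$ on $J$.*

*(a) Some set of at most three members of $G$ has margin $\kappa$ on $J$.*

*(b) Let $t_0\in G$ have margin $\mu\in(0,1]$ at $\lambda'$, and let $t_0(\lambda'')\ge-g(\lambda'')$. Then $t_0$ and at most two further members of $G$ have margin $\kappa\mu$ on $J$.*

*(c) If $\ell\in G$, the set in (b) can be chosen to have, in addition, margin $\kappa$ at $\lambda''$.*

**Proof.** We normalize all functions by (4), keeping their names. Then $\ell\equiv1$, and $g$ becomes a convex function $h:[0,1]\to[1,\alpha]$. Margin $\tau$ means $\alpha t\ge(1+\tau)h$. In particular, $t\ge1+\tau$ suffices.

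Fix $0<\tau\le\epsilon/5$. If $\min h\ge1+\tau$, the at most two pieces of $h$ adjacent to a minimizer have maximum at least $1+\tau$ everywhere. They have margin $\tau$ on $[0,1]$.

Otherwise, $\{\theta:h(\theta)\le1+\tau\}$ is an interval $[\theta_1,\theta_2]$ of length $L>0$. If $\theta_1>0$, choose $t_1\in G$ attaining $h$ at $\theta_1$. It is decreasing and at least $1+\tau$ on $[0,\theta_1]$. If $\theta_2<1$, choose $t_2$ in the same way for $[\theta_2,1]$. Since $\beta(1+\tau)^2\le1-\epsilon/2$,

$$t\ge1-\epsilon/2\quad\text{suffices for margin $\tau$ on }[\theta_1,\theta_2].\tag{5}$$

Let $t_3\in G$ attain $h$ at the midpoint of $[\theta_1,\theta_2]$. It is at least 1 there and at most $1+\tau$ at both ends. Its slope is therefore at most $2\tau/L$ in absolute value, and $t_3\ge1-\tau$ on $[\theta_1,\theta_2]$. Hence, the chosen functions have margin $\tau$ on $[0,1]$. Taking $\tau=\kappa$ proves (a).

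For (b), we take $\tau=\kappa\mu$, and for (c), we take $\tau=\kappa$. If $\min h\ge1+\tau$ or $\theta_1=0$, the construction above uses at most two functions and we are done. In the remaining case, we claim:

$$\text{if }t\ge1-5\alpha\kappa\mu\text{ on }[0,\theta_1],\text{ then }\{t_0,t\}\text{ has margin }\kappa\mu\text{ there.}\tag{6}$$

Put $\theta_0=\beta^2\mu/6$. For $\theta\le\min\{\theta_0,\theta_1\}$, we have $1\le h(\theta)\le h(0)$. Together with $t_0(1)\ge-\alpha$, this gives

$$\alpha t_0(\theta)\ge(1-\theta)(1+\mu)h(0)-\alpha^2\theta\ge(1+\mu-3\alpha^2\theta)h(0)\ge(1+\mu/2)h(\theta).$$

For $\theta_0\le\theta\le\theta_1$, convexity and $\alpha-1=\alpha\epsilon$ give

$$h(\theta)\le\alpha-(\alpha-1-\tau)\theta\le\alpha\left(1-\tfrac45\epsilon\theta_0\right)=\alpha(1-6\alpha\kappa\mu).$$

Thus, $(1+\kappa\mu)h(\theta)\le\alpha(1-5\alpha\kappa\mu)\le\alpha t(\theta)$, which proves (6).

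For (b), first suppose that $L\le\beta\theta_1/2$. The slope of $t_1$ is at least $-\alpha\epsilon/\theta_1$, so $t_1\ge1-\epsilon/2$ on $[\theta_1,\theta_2]$. By (5), we can omit $t_3$. If $L>\beta\theta_1/2$, then

$$t_3\ge1-\tau-2\tau\theta_1/L\ge1-5\alpha\tau\quad\text{on }[0,\theta_1].$$

By (6), we can omit $t_1$.

For (c), use $t_0$, $\ell$, and, if it was defined, $t_2$. By (6), these have margin $\kappa\mu$ on $[0,\theta_1]$. By (5) and the choice of $t_2$, they have margin $\kappa$ on $[\theta_1,1]$. □

**Proposition 5.** *Let $g\ge0$ on $\Lambda$, and let $\ell_1,\dots,\ell_k$ be affine functions with $\beta g\le\max_i\ell_i\le g$ on $\Lambda$.*

*(i) If all $\ell_i$ belong to $G$, then a subset of $G$ of size at most $2k+1$ has margin $\kappa^2$ on $\Lambda$.*

*(ii) In any case, for every integer $r\ge1$, a subset of $G$ of size at most $2k+\lceil k/r\rceil$ has margin $\kappa^r$ on $\Lambda$.*

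**Proof.** We may assume that $\Lambda$ is compact and $g>0$. Indeed, exhaust $\Lambda$ by increasing compact intervals, and add $1/N$ to all functions on the $N$-th interval. This preserves the hypotheses. Some subset of $G$ is selected for infinitely many $N$, and it has the required margin in the limit.

The breakpoints of $\max_i\ell_i$ divide $\Lambda$ into at most $k$ intervals to which Lemma 4 applies. We have to decide in which direction functions are inherited at each breakpoint. For an interior point $\lambda$, define

$$s_-(\lambda)=\inf_{\xi\in\Lambda,\ \xi<\lambda}\frac{g(\xi)}{\lambda-\xi},\qquad s_+(\lambda)=\inf_{\xi\in\Lambda,\ \xi>\lambda}\frac{g(\xi)}{\xi-\lambda}.$$

Every $t\in G$ with $t(\lambda)\ge0$ has its slope in $[-s_-(\lambda),s_+(\lambda)]$. If $s_-(\lambda)\le s_+(\lambda)$, it follows that

$$t(\xi)\ge-s_+(\lambda)(\xi-\lambda)\ge-g(\xi)\quad\text{for all }\xi\in\Lambda\text{ with }\xi>\lambda.$$

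In this case, direct the breakpoint $\lambda$ to the right. Otherwise, $t(\xi)\ge-g(\xi)$ for all $\xi<\lambda$ in $\Lambda$, and we direct it to the left.

The function $s_-$ is nonincreasing and $s_+$ is nondecreasing. Hence, all breakpoints are directed away from one *central* interval. Apply Lemma 4(a) to this interval, and process the others outward from it. At each breakpoint, a function already selected that has the required margin can serve as $t_0$ for the next interval.

For (i), apply Lemma 4(c) with $\mu=\kappa$ to every other interval. This maintains margin $\kappa$ at the breakpoints and gives margin $\kappa^2$ everywhere. At most $3+2(k-1)$ functions are used.

For (ii), apply Lemma 4(a) to every $r$-th interval in each direction, and Lemma 4(b) to the rest. The margin never falls below $\kappa^r$. At most $2k+1+\lfloor(k-1)/r\rfloor=2k+\lceil k/r\rceil$ functions are used. □

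The algorithm does not need to know the functions $\ell_i$. It only solves an interval covering problem.

**Algorithm 6.** Pruning an approximation set.

*Input:* Numbers $0<\delta\le\epsilon$ and a $(1-\delta)$-approximation set $G$.

*Output:* A $(1-\epsilon)$-approximation set contained in $G$.

1. Compute the upper envelope $g$ of $G$.
2. For each $t\in G$, compute the interval $\{\lambda\in\Lambda:t(\lambda)\ge\beta g(\lambda)/(1-\delta)\}$.
3. Find a smallest cover of $\Lambda$ by these intervals using the left-to-right greedy rule, and return the corresponding solutions.

The algorithm runs in polynomial time, and it is correct because $g/(1-\delta)\ge f$. For $\epsilon\le1/2$ and an integer $r\ge1$, we use it with

$$\delta=\delta_r:=\tfrac14(\epsilon/400)^r.$$

Put $\tilde\beta=(1-\delta)\beta$. Since $\tilde\beta\ge0.49$, we have $\tilde\kappa:=(1-\tilde\beta)\tilde\beta^3/45\ge\epsilon/400$. Consequently,

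$$(1+\tilde\kappa^r)\tilde\beta\ge(1+4\delta)(1-\delta)\beta\ge\beta/(1-\delta).\tag{7}$$

For the knapsack problem, take $r=2$ and compute $G$ by Proposition 3. Replace each member $x$ of a smallest $\beta$-approximation set by its counterpart $x'\in G$. Since $\beta\ge1/2$, this gives at most $k^*$ members of $G$ whose maximum is at least $\tilde\beta f\ge\tilde\beta g$ on $\Lambda$.

Now apply Proposition 5(i) with $\tilde\beta$ in place of $\beta$. By (7), the covering problem in line 3 has a solution of size at most $2k^*+1$. As $1/\delta_2\in\mathcal O(1/\epsilon^2)$, we obtain:

**Theorem 7.** *The parametric 0–1 knapsack problem with profits of arbitrary sign has a parametric FPTAS that returns at most $2k^*+1$ solutions for every $\epsilon\in(0,1/2]$.*

## 5. Relation to black-box methods

Only Proposition 3 used the structure of the knapsack problem in the proof of Theorem 7. Without it, we get a slightly weaker bound.

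**Proposition 8.** *Consider a linear parametric maximization problem with $f\ge0$ on $\Lambda$. Let $\epsilon\in(0,1/2]$ and let $r\ge1$ be an integer. Applied with $\delta=\delta_r$ to any finite $(1-\delta)$-approximation set, Algorithm 6 returns at most $2k^*+\lceil k^*/r\rceil$ solutions.*

**Proof.** Multiply the profit functions of a smallest $\beta$-approximation set by $1-\delta$. Their maximum then lies between $\tilde\beta g$ and $(1-\delta)f\le g$. Apply Proposition 5(ii) with $\tilde\beta$, and use (7). □

**Corollary 9.** *Suppose that a linear parametric maximization problem with nonnegative optimal values has a parametric FPTAS. Then, for every fixed integer $r\ge1$, it has one that returns at most $2k^*+\lceil k^*/r\rceil\le3k^*$ solutions for $\epsilon\in(0,1/2]$.*

For bicriteria problems with nonnegative objective values of polynomial encoding length, an FPTAS for weighted sums yields a parametric FPTAS on $\mathbb R_{>0}$ [4,5]. Corollary 9 thus improves the factor 6 of [4] to 3 for maximization problems. By Theorem 2 with $k=1$, no smaller factor holds in general unless P = NP.

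Finally, we show that the additional term in Proposition 8 is unavoidable if nothing is known about the instance beyond a $(1-\delta)$-approximation set.

**Theorem 10.** *Let $0<\epsilon\le1/100$, let $k,r\ge1$ be integers, and let $(65\epsilon)^r\le\delta<1$, with $\epsilon$ and $\delta$ rational. There are two parametric knapsack instances on $\Lambda=[0,k]$, each with at most $6k$ items, that have a common $(1-\delta)$-approximation set $G$ with the following property. The first instance has $k^*\le k$, but every $(1-\epsilon)$-approximation set $S\subseteq G$ for the second has size at least $2k+\lfloor k/r\rfloor$.*

**Proof.** All items have weight $B$, so it suffices to specify their profit functions. Put $\gamma=\alpha-1\le1/99$ and $\sigma_j=(64\gamma)^j\gamma$ for $j\ge0$. Then $\sigma_j\le\gamma$ and $\sigma_r\le\delta$.

For a large integer $K$ and $1\le i\le k$, let $\ell_i$ be the affine function with $\ell_i(i-1)=K^{i-1}$ and $\ell_i(i)=K^i$. The function $\varphi=\max_i\ell_i$ equals $\ell_i$ on $J_i=[i-1,i]$.

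Let $j=j(i)\in\{1,\dots,r\}$ be congruent to $i$ modulo $r$. Use (4) on $J_i$ with $\ell=\ell_i$ and $\lambda'=i-1$. We define three lines *belonging to $J_i$* by their normalized forms

$$P_i=1+\gamma-4\gamma\theta,\qquad Q_i=1+\sigma_j(\theta-\tfrac14),\qquad R_i=1+\gamma-16\gamma(1-\theta).$$

Let $G$ consist of these $3k$ lines, and let $g=\max G$.

The maximum of the three normalized forms lies in $[1,\alpha]$ on $[0,1]$. For large $K$, the slope in $\lambda$ of a line $t$ belonging to $J_i$ lies in $[K^i/4,2K^i]$. Hence, the slope of $t/\alpha$ lies between the slopes of the neighboring pieces of $\varphi$, so $t\le\alpha\varphi$ on all of $\Lambda$. It follows that $\varphi\le g\le\alpha\varphi$.

The first instance consists of $G$ and $\ell_1,\dots,\ell_k$. Its optimal value function is $g$, and $k^*\le k$. The second consists of $G$ and the functions $t/(1-\delta)$ for $t\in G$. Its optimal value function is $g/(1-\delta)$. Thus, $G$ is a $(1-\delta)$-approximation set for both.

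Let $S\subseteq G$ satisfy $\max S\ge\beta g/(1-\delta)$. Consider the normalized values on $J_i$ at a fixed $\theta<1$ as $K\to\infty$. A line belonging to $J_{i-1}$, with normalized value $Y$ at the right end of $J_{i-1}$, tends to $(1-\theta)Y$. Lines belonging to earlier intervals tend to 0, and lines belonging to later intervals tend to $-\infty$.

We examine finitely many values of $\theta$, chosen independently of $K$. The following conclusions therefore hold simultaneously for sufficiently large $K$.

1. At $\theta=3/4$, the required value is at least $\beta>1-\gamma$. All lines except $Q_i$ are at most $1-2\gamma$. Hence, $Q_i\in S$.

2. At $\theta=2\sigma_{j-1}<1/8$, the required value is at least $\beta P_i>1-4\gamma\theta$. Both $Q_i<1-\sigma_j/8=1-4\gamma\theta$ and $R_i<1-13\gamma$ fall short. So does a line of $J_{i-1}$ with $Y\le1+\sigma_{j-1}$, because its limit is at most $1-\theta/2$. This condition on $Y$ holds for all lines of $J_{i-1}$ if $j=1$, and for $P_{i-1}$ and $Q_{i-1}$ if $j>1$. Hence, either $P_i\in S$, or $j>1$ and $R_{i-1}\in S$.

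3. Let $j=r$. For $\theta<1$ sufficiently close to 1, the required value is at least $\beta R_i/(1-\delta)>1+\delta$. All lines except $R_i$ are at most $1+\sigma_r\le1+\delta$. Hence, $R_i\in S$.

A line $R_{i-1}$ counted in the second step has $j(i-1)<r$, so it is not counted in the third. The three steps therefore give $k+k+\lfloor k/r\rfloor$ distinct members of $S$. □

Consider an algorithm that sees the instance, and obtains solutions, only through a $(1-\delta)$-approximation oracle for fixed parameter values. On both instances of Theorem 10, the oracle may always return a best member of $G$. The algorithm cannot distinguish the instances, so it must return at least $2k+\lfloor k/r\rfloor$ solutions on the first one.

Taking $k=2r$ shows that, for $\epsilon\le1/100$, such an algorithm needs $\delta$ exponentially small in the number of items to guarantee $2k^*+1$ solutions. With the additional solutions supplied by the bicriteria problems of Section 3, an accuracy of order $\epsilon^2$ is sufficient.
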